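\documentclass{ifacconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\allowdisplaybreaks[4]

\begin{document}
\begin{frontmatter}

\title{A Direct Analysis of Safety \\and Local Stability for \\Opinion-Driven Lane Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives an elementary proof of the main result of Tang and Xing on a merging controller that combines opinion dynamics with dissipative barrier feedback. Two neighboring vehicles move with bounded relative position, velocity and acceleration, and keep a safe distance. Provided they do not pinch the ego vehicle from opposite sides, a condition also used in the original proof and imposed here with a uniform margin, the safety distances stay positive and the divergent flows stay bounded. One inequality treats single and simultaneous approaches together. For a large opinion gain, an equilibrium that is clear of both neighbors and of the bifurcation point is locally input-to-state stable with respect to the neighbors' relative velocity, and hence attracts nearby solutions when that velocity tends to zero. One Lyapunov function proves this for every opinion time constant, without singular perturbation theory.
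\end{abstract}

\end{frontmatter}

\section{Introduction}

Bifurcations allow an agent to move continuously from one decision to another. This idea underlies nonlinear opinion dynamics \citep{bizyaeva} and the motivation dynamics of \cite{reverdy}. \cite{tangxing} use it for lane merging: an opinion selects the target position of an ego vehicle, and a barrier feedback keeps the vehicle away from two non-cooperative neighbors. Their main result, Lemma~2 of that paper, asserts safety and asymptotic stability of the closed loop.

The barrier feedback is due to \cite{tang2023}. It damps a distance $d$ through the divergent flow $\dot d/d$, whose integral $\ln d$ would diverge at a collision. \cite{chen} apply it to platoons on curved roads, and \cite{smaili} use a related feedback among static obstacles, where the mechanical energy is nonincreasing. With two moving neighbors, the two singular forces can oppose each other, and they can also supply energy.

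The only earlier proof known to us is the original one. It obtains safety by contradiction, separately for an approach to one neighbor and to both. It obtains stability by treating the target as constant and then invoking Barbalat's lemma, a cascade argument and a singular perturbation theorem. It takes bounds on the state for granted and does not derive a bound on the divergent flows.

The present proof uses only differential inequalities and the contraction principle. Under the hypotheses made precise in Section~\ref{sec:problem}, it contributes the following:
\begin{enumerate}
\item A weighted sum of the two radial speeds replaces the two contradiction arguments. The same quantity bounds the divergent flows uniformly in time.
\item A weighted sum of three errors replaces the whole chain of stability arguments. It gives local stability on each regular branch for every opinion time constant, with no approximation of the target.
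\item The bound on the state is proved. This is the longest step, and it has no counterpart in the original proof.
\end{enumerate}

Several ingredients are borrowed. The distance dynamics and the basic energy appear in \cite{tangxing}. Estimating a speed, rather than its square, against a singular damping is how \cite{carrillo} and \citet[Section~2.1]{dietert} exclude collisions in Cucker--Smale flocks. The latter also add truncated correctors to an energy. Weighted sums of Lyapunov functions are standard for interconnected systems \citep[Chapter~9]{khalil}. No result from these works is assumed.

Section~\ref{sec:problem} fixes the model and the hypotheses. Section~\ref{sec:analysis} states and proves the result, with the state bound proved in the Appendix. Section~\ref{sec:examples} illustrates the hypotheses, and Section~\ref{sec:conclusion} concludes.

\section{Vehicle model and problem formulation}\label{sec:problem}

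This section recalls the closed loop of \cite{tangxing} and quantifies the conditions that they express in words.

\subsection{Vehicle model}

After feedback linearization, the front axle of the ego vehicle obeys $\dot p=v$, $\dot v=u$ in $\mathbb R^2$. The original result and ours both concern this double integrator. Vehicle $j\in\{1,2\}$ has position $p_j$, velocity $v_j$ and acceleration $u_j$. Given a margin $r>0$, set
\begin{gather*}
e_j=p-p_j,\quad \nu_j=v-v_j,\quad g_j=e_j/\|e_j\|,\\
d_j=\|e_j\|-r,\quad \phi_j=\dot d_j/d_j,\\
\gamma=g_1^\top g_2,\quad \sigma=d_1+d_2,\quad s=|\dot d_1|+|\dot d_2|.
\end{gather*}
Write $p_{21}=p_2-p_1$, $v_{21}=v_2-v_1$ and $\bar d_{21}=\|p_{21}\|-r$. The closed loop has state $\xi=(e_1,\nu_1,z,\mu)$, where $z$ is the opinion and $\mu$ the bifurcation parameter. It is given by $\dot e_1=\nu_1$ and
\begin{align}
\dot\nu_1&=-k_p(e_1-e_1^*(z))-k_v\nu_1-k_o\textstyle\sum_j g_j\phi_j,\label{eq:nu}\\
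\epsilon\dot z&=z(\mu-z),\label{eq:z}\\
\dot\mu&=-k_\mu\mu+\tanh\big(G\,(\epsilon_1+\dot{\bar d}_{21}/\bar d_{21})\big),\label{eq:mu}
\end{align}
where
\begin{gather*}
G=-k\,(\rho^\top g_1)(\rho^\top g_2)(\bar d_{21}-2r),\\
e_1^*(z)=\rho r^\rho+(1-w(z))\eta r^\eta,\quad w(z)=\tanh(k_wz).
\end{gather*}
The unit vectors $\rho$ and $\eta$ point along and across the road, and $r^\rho,r^\eta$ are constant offsets. All gains, as well as $\epsilon$ and $\epsilon_1$, are positive.

\subsection{Problem formulation}

The safe-distance hypothesis of \cite{tangxing} has two roles, which we separate.

\begin{assumption}\label{ass:traffic}
The signals $p_{21}$, $v_{21}$ and $u_2-u_1$ are bounded, and $\inf_t\bar d_{21}>0$.
\end{assumption}

\begin{assumption}\label{ass:pinch}
The ego vehicle is not pinched: there is $\delta_0>0$ such that $1+\gamma+\sigma\ge\delta_0$ as long as the solution exists.
\end{assumption}

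Assumption~\ref{ass:pinch} says that $d_1$ and $d_2$ are not both small while $g_1$ and $g_2$ are nearly opposite. Case~ii) of the original proof draws this property from the safe-distance hypothesis. It is automatic if a safe distance means $\inf_t\|p_{21}\|>2r$, because $\sigma\ge\|p_{21}\|-2r$, but it also allows the two safety discs to overlap. Section~\ref{sec:examples} shows that it cannot be dropped.

For fixed $\mu\ne0$, the stable opinion is $\zeta(\mu)=\max\{\mu,0\}$. There are thus a merging branch ($+$, with $\mu>0$) and a non-merging branch ($-$, with $\mu<0$), whose nominal targets are
\[
\bar e_+=\rho r^\rho,\qquad \bar e_-=\rho r^\rho+\eta r^\eta.
\]
When $v_{21}=0$, the rest value of \eqref{eq:mu} is
\[
M(e_1,p_{21})=k_\mu^{-1}\tanh(\epsilon_1G).
\]
We call the branch $\pm$ \emph{regular} if
\begin{equation}\label{eq:regular}
\liminf_{t\to\infty}\ \min\{d_1,d_2,\pm M\}\big|_{e_1=\bar e_\pm}>0.
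\end{equation}
The conditions on $d_j$ place the target inside the region where the controller is defined. The condition on $M$ quantifies the restriction with which the original proof ends: stability is claimed locally, on a stable branch, away from $\mu=0$.

The task is to prove safety from every safe initial state, and local stability on every regular branch.

\section{Safety and Stability Analysis}\label{sec:analysis}

Where $d_1,d_2>0$, the vector field is continuous in $t$ and locally Lipschitz in $\xi$. An initial state with $d_1(0),d_2(0),z(0)>0$ therefore has a unique maximal solution in this region, defined on some $[0,T)$. Every function differentiated below is locally Lipschitz in time, and differential inequalities hold almost everywhere. The positive constants $c,C$, and those implicit in $O(\cdot)$, do not depend on $t$. We always write $\{j,l\}=\{1,2\}$.

\begin{lem}\label{lem:basic}
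Under Assumptions~\ref{ass:traffic} and~\ref{ass:pinch}, $z$ and $\mu$ are bounded on $[0,T)$, and
\begin{align}
\dot\nu_j={}&-k_pe_j-k_v\nu_j-k_o(g_j\phi_j+g_l\phi_l)+O(1),\label{eq:nuj}\\
\ddot d_j={}&-k_o(\phi_j+\gamma\phi_l)-k_v\dot d_j-k_pd_j\notag\\
&+\frac{\|\nu_j\|^2-\dot d_j^2}{d_j+r}+O(1).\label{eq:dd}
\end{align}
Moreover, with $\delta=\min\{\delta_0,r/2,1/8\}$,
\begin{equation}\label{eq:angle}
1-|\gamma|+\sigma\ge\delta.
\end{equation}
\end{lem}

\begin{pf}
Since $|\dot\mu+k_\mu\mu|\le1$, $\mu$ is bounded. The opinion cannot cross the equilibrium $0$, and it decreases when $z>\sup|\mu|$. Equation \eqref{eq:nuj} follows from \eqref{eq:nu}, $e_1-e_2=p_{21}$ and Assumption~\ref{ass:traffic}. Differentiating $\dot d_j=g_j^\top\nu_j$ gives \eqref{eq:dd}. Finally,
\[
r\le\|e_1-e_2\|\le r\sqrt{2(1-\gamma)}+\sigma,
\]
so $\sigma\ge r/2$ or $1-\gamma\ge1/8$. With Assumption~\ref{ass:pinch}, this gives \eqref{eq:angle}.
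\end{pf}

The main result can now be stated.

\begin{lem}\label{lem:main}
Consider \eqref{eq:nu}--\eqref{eq:mu} under Assumption~\ref{ass:traffic}.
\begin{enumerate}
\item Suppose that $d_1(0),d_2(0),z(0)>0$ and that Assumption~\ref{ass:pinch} holds. Then the solution exists for all $t\ge0$, $d_1$ and $d_2$ stay positive, and $\phi_1$ and $\phi_2$ are bounded on $[0,\infty)$.
\item For each regular branch there are $t_1$ and $k_w^*$ such that the following holds for all $k_w\ge k_w^*$ and all $\epsilon>0$. For $t\ge t_1$, the system with $p_{21}$ frozen at $p_{21}(t)$ and $v_{21}=0$ has an equilibrium
\[
\xi^*(t)=(e_1^*(z^*),0,z^*,\mu^*),\quad z^*=\zeta(\mu^*),
\]
on that branch. There are $K,\lambda,\varrho>0$ such that $\tilde\xi=\xi-\xi^*$ satisfies
\begin{equation}\label{eq:iss}
\begin{aligned}
\|\tilde\xi(t)\|\le{}&Ke^{-\lambda(t-t_0)}\|\tilde\xi(t_0)\|\\
&+K\int_{t_0}^te^{-\lambda(t-\tau)}\|v_{21}(\tau)\|\,d\tau
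\end{aligned}
\end{equation}
for $t\ge t_0\ge t_1$, whenever
\[
\|\tilde\xi(t_0)\|+\sup_{\tau\ge t_0}\|v_{21}(\tau)\|\le\varrho.
\]
\end{enumerate}
\end{lem}

\begin{remark}
If $v_{21}\to0$, then \eqref{eq:iss} applies from every sufficiently late $t_0$, so small errors remain small and tend to zero. This is the local asymptotic stability in item~2 of the original lemma, now with $\epsilon^*=\infty$. If $v_{21}\equiv0$, it is exponential stability in the usual sense.
\end{remark}

\begin{pf}
Proof of item 1):\\
By Lemma~\ref{lem:state} in the Appendix, $e_j$ and $\nu_j$ are bounded on $[0,T)$. Hence \eqref{eq:dd} gives
\begin{equation}\label{eq:speed}
\tfrac{d}{dt}|\dot d_j|\le-k_o\big(|\phi_j|-|\gamma||\phi_l|\big)+O(1).
\end{equation}
Consider the bounded function
\[
S=(1+d_2)|\dot d_1|+(1+d_1)|\dot d_2|.
\]
In the bound on $\dot S$ obtained from \eqref{eq:speed}, the coefficient of $-k_o|\phi_j|$ is
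\[
1+d_l-|\gamma|(1+d_j)=(1-|\gamma|+\sigma)-(1+|\gamma|)d_j.
\]
Since $d_j|\phi_j|=|\dot d_j|$ is bounded, \eqref{eq:angle} yields
\begin{equation}\label{eq:key}
\dot S\le C-k_o\delta\,(|\phi_1|+|\phi_2|).
\end{equation}
As $S\ge0$ and $\phi_j=\frac{d}{dt}\ln d_j$, integration gives
\[
k_o\delta\,|\ln d_j(t)-\ln d_j(0)|\le S(0)+Ct.
\]
Thus neither distance approaches zero in finite time. The state is bounded, so $T=\infty$.

To bound the flows, let $\Phi=\max\{|\phi_1|,|\phi_2|\}$ and let $j$ attain the maximum. By \eqref{eq:angle},
\[
|\gamma||\phi_l|\le(1-\delta+d_j+d_l)|\phi_l|\le(1-\delta)\Phi+s.
\]
So \eqref{eq:speed} gives $\frac{d}{dt}|\dot d_j|\le C-k_o\delta\Phi$, after enlarging $C$. Whenever $\Phi\ge\Phi_0:=2C/(k_o\delta)$, it follows that
\[
\tfrac{d}{dt}\ln\Phi\le-\phi_j\le\Phi,\qquad \dot S\le-\tfrac12k_o\delta\Phi.
\]
Hence $\ln\Phi+2S/(k_o\delta)$ is nonincreasing while $\Phi\ge\Phi_0$, and
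\[
\Phi(t)\le\max\{\Phi_0,\Phi(0)\}\,e^{2\sup S/(k_o\delta)},\quad t\ge0.
\]

Proof of item 2):\\
The gradient of $M$ is bounded on the safe region. By \eqref{eq:regular}, there are therefore $m>0$ and $t_1$ such that
\[
d_1,d_2\ge m\quad\text{and}\quad\pm M\ge2m
\]
whenever $\|e_1-\bar e_\pm\|\le m$ and $t\ge t_1$. The small parameter of the proof is
\[
\theta=w'(m)=k_w/\cosh^2(k_wm),
\]
which tends to zero as $k_w\to\infty$. On the half-line $\pm\mu\ge m$, the function $w(\zeta(\mu))$ is $\theta$-Lipschitz, and $e_1^*(\zeta(\mu))$ is within $m/2$ of $\bar e_\pm$ for large $k_w$. Hence, for large $k_w$,
\[
\Gamma(\mu)=M\big(e_1^*(\zeta(\mu)),p_{21}(t)\big)
\]
is a $\frac12$-contraction of this half-line. Its fixed point $\mu^*$ is continuous in $t$, satisfies $\pm\mu^*\ge2m$, and defines $\xi^*(t)$.

Suppose for now that $\|\tilde\xi\|\le m/2$, so that $d_j\ge m$ and $\pm\mu\ge m$. Write $x=e_1-e_1^*(z)$ and $\dot w=\frac{d}{dt}w(z)$, and define three errors:
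\begin{gather*}
V=\big(\|\nu_1\|^2+k_p\|x\|^2+\kappa x^\top\nu_1\big)^{1/2},\\
a=|\mu-M|,\qquad y=|w(z)-w(\zeta(\mu))|.
\end{gather*}
For a small $\kappa>0$ they satisfy
\begin{align}
\dot V&\le-cV+C(|\dot w|+\|v_{21}\|),\label{eq:V}\\
\dot a&\le-k_\mu a+C(V+\|v_{21}\|),\label{eq:a}\\
\dot y&\le-|\dot w|+C\theta(a+\|v_{21}\|),\label{eq:y}
\end{align}
with $\kappa,c,C$ independent of $k_w$ and $\epsilon$, as we now check.

For \eqref{eq:V}, write \eqref{eq:nu} as
\[
\dot x=\nu_1+\eta r^\eta\dot w,\quad \dot\nu_1=-k_px-A\nu_1+O(\|v_{21}\|),
\]
where $A=k_vI+k_o\sum_jg_jg_j^\top/d_j$ lies between $k_vI$ and $(k_v+2k_o/m)I$. Without the two inputs, the derivative of $V^2$ is
\[
-2\nu_1^\top A\nu_1+\kappa\big(\|\nu_1\|^2-k_p\|x\|^2-x^\top A\nu_1\big).
\]
For small $\kappa$, this form is uniformly negative definite and $V$ is a norm of $(x,\nu_1)$, which gives \eqref{eq:V}.

Inequality \eqref{eq:a} follows from
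\begin{align*}
\dot\mu&=-k_\mu(\mu-M)+O(\|v_{21}\|),\\
\dot M&=O(\|\nu_1\|+\|v_{21}\|).
\end{align*}
For \eqref{eq:y}, write \eqref{eq:z} as
\begin{equation}\label{eq:toward}
\epsilon\dot z=-q\,(z-\zeta(\mu)),\qquad q\ge m,
\end{equation}
where $q=z$ on the branch $+$ and $q=z-\mu$ on the branch $-$. Thus $w(z)$ moves toward $w(\zeta(\mu))$, and $\dot y\le-|\dot w|+\theta|\dot\mu|$.

Now set $\mathcal L=V+\frac{c}{2C}a+2Cy$. Combining \eqref{eq:V}--\eqref{eq:y} gives
\[
\dot{\mathcal L}\le-\frac c2V-\Big(\frac{ck_\mu}{2C}-2C^2\theta\Big)a-C|\dot w|+O(\|v_{21}\|).
\]
Choose $k_w^*$ so that the bracket is also positive for $k_w\ge k_w^*$. Fix such a $k_w$ and any $\epsilon>0$. From here on, constants may depend on both.

On the bounded range of $z$ and $\zeta(\mu)$, $w'$ lies between positive constants. So $y$ is comparable to $|z-\zeta(\mu)|$, and \eqref{eq:toward} gives $y=O(|\dot w|)$. Therefore, for some $\lambda>0$,
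\begin{equation}\label{eq:L}
\dot{\mathcal L}\le-\lambda\mathcal L+O(\|v_{21}\|).
\end{equation}
Moreover, $\mathcal L$ is comparable to $\|\tilde\xi\|$. It is Lipschitz in $\xi$ and vanishes at $\xi^*$. Conversely, it controls $x$, $\nu_1$, $z-\zeta(\mu)$ and
\[
|\mu-\mu^*|\le2|\mu-\Gamma(\mu)|=O(a+\|x\|+y).
\]
Integrating \eqref{eq:L} thus proves \eqref{eq:iss} for as long as $\|\tilde\xi\|\le m/2$. For small $\varrho$, the right-hand side of \eqref{eq:iss} stays below $m/4$. The solution then never leaves this neighborhood, and \eqref{eq:iss} holds for all $t\ge t_0$.
\end{pf}

\section{Illustrative examples}\label{sec:examples}

Assumption~\ref{ass:traffic} alone does not imply safety. Take $r^\eta=0$ and let the neighbors drive on a line parallel to $\rho$. Start the ego vehicle between them, with velocity along that line. By uniqueness it stays on the line, so $\gamma=-1$ and $\sigma=\|p_{21}\|-2r$. If $\|p_{21}\|$ decreases smoothly from $3r$ to $3r/2$, no solution stays safe. If $\|p_{21}\|=2r+e^{-t^2}$, then $\Phi\ge|\dot\sigma|/\sigma=2t$. So for the uniform bound on the flows, the margin $\delta_0$ cannot be replaced by mere positivity.

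Regularity holds in the intended driving situations. Let $p_{21}\to-\ell\rho$ with $\ell>r$ and $0<-r^\rho<\ell$, so that both targets lie longitudinally between the neighbors. At either target, the limit of $M$ has the sign of $\ell-3r$. The merging branch is therefore regular if $\ell>3r$ and $r<-r^\rho<\ell-r$. The non-merging branch is regular if $\ell<3r$ and $|r^\eta|>r$.

\section{Conclusions}\label{sec:conclusion}

For bounded traffic that keeps a safe distance and does not pinch the ego vehicle, safety follows from a state bound and the inequality \eqref{eq:key}. Local stability on regular branches follows from \eqref{eq:L}. The latter holds because the saturation of $w$ weakens the feedback from the opinion to the vehicle, so no separation of time scales is required.

\appendix
\section*{Appendix}

The following bound relies only on Lemma~\ref{lem:basic}.

\begin{lem}\label{lem:state}
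Under Assumptions~\ref{ass:traffic} and~\ref{ass:pinch}, $N=1+\|e_1\|+\|\nu_1\|$ is bounded on $[0,T)$.
\end{lem}

\begin{pf}
Let $D=\dot d_1\phi_1+\dot d_2\phi_2\ge0$ and
\[
E_j=\|\nu_j\|^2+k_p\|e_j\|^2+k_vd_j\dot d_j+\tfrac12k_v^2d_j^2.
\]
The last two terms sum to at least $-\frac12\|\nu_j\|^2$, so $1+E_j$ is comparable to $N^2$. Substitute \eqref{eq:nuj} and \eqref{eq:dd} into
\[
\dot E_1=2\nu_1^\top(\dot\nu_1+k_pe_1)+k_v\big(\dot d_1^2+d_1(\ddot d_1+k_v\dot d_1)\big).
\]
Using $g_2^\top\nu_1=\dot d_2+g_2^\top v_{21}$ and $d_1\phi_2=\dot d_2+(d_1-d_2)\phi_2$, we get
\[
\dot E_1\le-k_v(\|\nu_1\|^2+k_pd_1^2)-2k_oD-k_ob\phi_2+O(N),
\]
where $b=2g_2^\top v_{21}+k_v\gamma(d_1-d_2)$. Since $|d_1-d_2|\le\|p_{21}\|$, there is a constant $B>0$ with $|b|\le B$.

To absorb the singular term $b\phi_2$, add two nonnegative corrections:
\[
W_1=E_1+k_oB\ln\frac{\sigma}{d_2}+2B\frac{d_1}{\sigma}h,
\]
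where $h=\min\{\max\{-\dot d_2,0\},2B\}$. Let $\chi$ be the indicator of $-2B<\dot d_2<0$. The fraction in \eqref{eq:dd} is nonnegative, so
\[
\dot h=-\chi\ddot d_2\le k_o\chi(\phi_2+\gamma\phi_1)+O(N).
\]
Each of the quantities
\[
\frac{\dot\sigma}{\sigma},\qquad \frac{d}{dt}\frac{d_1}{\sigma},\qquad \frac{d_1}{\sigma}\phi_1,\qquad \frac{d_1}{\sigma}\phi_2-\phi_2
\]
has modulus at most $s/\sigma$. Since $D\ge\dot d_2\phi_2$, it follows that
\begin{equation}\label{eq:W}
\begin{aligned}
\dot W_1\le{}&-cN^2-k_oD+O(N+s/\sigma)\\
&-k_o\phi_2\,(\dot d_2+b+B-2B\chi).
\end{aligned}
\end{equation}
The last bracket is nonnegative when $\dot d_2\ge0$ and nonpositive when $\dot d_2<0$. The second line can therefore be dropped.

It remains to estimate $s/\sigma$. If $\sigma\ge\delta/2$, it is $O(N)$. Otherwise $e_1$ is bounded, and $|\gamma|\le1-\delta/2$ by \eqref{eq:angle}. Then $\nu_1$ is controlled by $g_1^\top\nu_1$ and $g_2^\top\nu_1$, so $N=O(1+s)$. The Cauchy--Schwarz inequality $s^2\le\sigma D$ now gives $s/\sigma\le D/s=O(D/N)$ for large $N$.

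By \eqref{eq:W}, there is thus $R>N(0)$ such that $\dot W_1\le0$ whenever $N\ge R$. After enlarging $R$, the same holds for the function $W_2$ obtained by exchanging the indices.

Suppose that $N(t)>R$. Let $t_0<t$ be the last time at which $N=R$, and choose $j$ with $d_j(t_0)\le d_l(t_0)$. The logarithm in $W_j(t_0)$ is then at most $\ln2$, so
\[
E_j(t)\le W_j(t)\le W_j(t_0)\le CR^2+k_oB\ln2+4B^2.
\]
This bounds $N(t)$ independently of $t$.
\end{pf}

\end{document}
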